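# Gap-Free Spectral Learning from a Single Schur Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral algorithm estimates the parameters of a mixture model as the joint eigenvalues of noisy $d\times d$ observable matrices. Colombo and Vlassis (2015) stated a first-order error bound, inversely proportional to an eigengap, for an estimator that uses one Schur decomposition. We show that one decomposition suffices for a bound with no eigengap, no remainder term and no restriction on the noise. The estimator takes two-sided Rayleigh quotients of a complex Gaussian combination of the matrices. Its total error is $O(\sqrt{d\log d}\,\kappa)$ times the Frobenius norm of the noise, where $\kappa$ is the condition number of the true eigenvector matrix. Over complex families, no estimator that sees only the noisy matrices can improve this by more than $O(\sqrt{\log d})$. The result extends to defective families. For the original Schur estimator, we show that the stated linear dependence on $\kappa$ is false, and that the bound holds without a remainder when $\kappa$ is replaced by $\kappa^2$.

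## 1 INTRODUCTION

Recovering the components of a mixture from its low-order moments is a basic task in statistics. Chang (1996) observed that, for mixtures of product distributions, the conditional probabilities are the joint eigenvalues of matrices that can be estimated from data. The observation underlies learning algorithms for phylogenies, hidden Markov models and multi-view mixtures (Mossel and Roch, 2006; Anandkumar et al., 2012). These algorithms decompose one linear combination of the estimated matrices and apply the resulting basis to all of them. The same device appears in polynomial root finding (Corless et al., 1997) and in Prony's method (Ehler et al., 2019). See Epperly et al. (2026, Section 14.5) for a recent survey.

The difficulty is that this basis is unstable when eigenvalues are close. The bound of Anandkumar et al. (2012) contains an inverse eigengap and the fourth power of a condition number $\kappa$. Colombo and Vlassis (2015) replaced eigenvectors by Schur vectors and stated a first-order bound that keeps the gap but is linear in $\kappa$. Their later analysis of joint triangularization is also of first order, with a joint gap and a factor $\kappa^4$ (Colombo and Vlassis, 2016).

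Two more recent results are closest to ours. For $m$ symmetric $d\times d$ matrices with symmetric noise, He and Kressner (2024) removed both the gap and the remainder. They bound the off-diagonal residual, with a noise amplification of order $md^{3.5}$. For nonsymmetric matrices, He et al. (2025) analyzed one-sided and two-sided Rayleigh quotients of a random complex combination. Their bounds are of first order and concern semisimple joint eigenvalues, and they point out that second-order terms prevent an extension to clusters.

In this article we prove a global bound for the two-sided estimator (Theorem 1). It holds for every configuration of joint eigenvalues and every perturbation. It is linear in $\kappa$, and its constant does not depend on the number of matrices. The estimator is that of Chang (1996), randomized as in Ehler et al. (2019) and He et al. (2025); our contribution is the guarantee. We also determine the correct power of $\kappa$ in the theorem of Colombo and Vlassis (2015), which is two (Theorem 2 and Proposition 2).

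## 2 SPECTRAL LEARNING VIA ONE RANDOM COMBINATION

We first recall how the joint eigenvalue problem arises, and then describe the two estimators and their error bounds.

**The model in brief.** Let $P_{abc}=\sum_{h=1}^d w_hX_{ah}Y_{bh}Z_{ch}$ be a mixture of $d$ product distributions on $\{1,\dots,d\}^3$. Define the slices $[P_i]_{ac}=P_{aic}$ and their sum $P_{xz}$. If $P_{xz}$ is invertible, the matrices $M_i=P_iP_{xz}^{-1}$ satisfy

$$M_i=XD_iX^{-1},\qquad D_i=\operatorname{diag}(Y_{i1},\dots,Y_{id}),\qquad i=1,\dots,m,\tag{1}$$

with $m=d$. The empirical distribution gives $\hat M_i=M_i+\Delta_i$, where $\Delta_i$ accounts for sampling error and misspecification. We call this the *mixture setting*. Unless it is specified, we allow any $m\ge1$, any invertible $X\in\mathbf C^{d\times d}$, any $Y\in\mathbf C^{m\times d}$ and any complex $\Delta_i$. The columns $y_1,\dots,y_d$ of $Y$ are the joint eigenvalues.

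We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\kappa(X)=\|X\|_2\|X^{-1}\|_2$. For a family $B=(B_1,\dots,B_m)$, put $\|B\|^2=\sum_i\|B_i\|^2$ and $B(\theta)=\sum_i\theta_iB_i$. The error of an estimate $\hat Y$ with columns $\hat y_j$ is measured by

$$\operatorname{dist}(\hat Y,Y)^2=\min_\pi\sum_{j=1}^d\|\hat y_j-y_{\pi(j)}\|^2,\qquad \operatorname{err}(\hat Y,Y)=\big(\mathbb E\operatorname{dist}(\hat Y,Y)^2\big)^{1/2}.$$

Here $\pi$ runs over permutations, and the expectation is over the randomness of the algorithm only.

**Two ways of reading a Schur decomposition.** Suppose that $\hat U$ is unitary and $\hat U^*\hat M(\theta)\hat U$ is upper triangular. Colombo and Vlassis (2015) take $\theta$ and $\hat U$ real and use

$$\tilde Y_{ij}=[\hat U^T\hat M_i\hat U]_{jj}.\tag{2}$$

In the mixture setting $\sum_i\hat M_i=I$, so the columns of $\tilde Y$ already sum to one. Algorithm 1 uses the spectral projectors instead, which are obtained from the triangular form by back substitution.

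> **Algorithm 1** Two-sided spectral estimator
>
> **Input:** matrices $\hat M_1,\dots,\hat M_m$
>
> **Output:** estimate $\hat Y$
>
> 1. Draw $\theta\in\mathbf C^m$ with the standard complex Gaussian density $\pi^{-m}e^{-\|\theta\|^2}$.
> 2. Compute a Schur decomposition of $\hat M(\theta)$, with eigenvalues $\lambda_1,\dots,\lambda_d$.
> 3. For each $j$, let $\Pi_j$ be the spectral projector onto the generalized eigenspace of $\lambda_j$.
> 4. Return $\hat Y_{ij}=\operatorname{tr}(\Pi_j\hat M_i)/\operatorname{tr}\Pi_j$.

If the eigenvalues are simple, then $\hat Y_{ij}=[V^{-1}\hat M_iV]_{jj}$ for an eigenvector matrix $V$. The use of traces for repeated eigenvalues follows Corless et al. (1997). The cost is one Schur decomposition and $O(md^3)$ further operations, as for (2). We assume exact arithmetic. In the mixture setting, one may take real parts and project the columns onto the probability simplex without increasing the error. Our main theorem is as follows.

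**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\hat M_i=M_i+\Delta_i$, with $M_i$ as in (1) and $\Delta_i$ arbitrary. Then the output of Algorithm 1 satisfies*

$$\operatorname{err}(\hat Y,Y)\le C_0\sqrt{d\log(2d)}\;\|X^{-1}\Delta X\|\le C_0\sqrt{d\log(2d)}\;\kappa(X)\,\|\Delta\|.\tag{3}$$

*Proof.* The proof is in Appendix A. □

For comparison, Theorem 1 of Colombo and Vlassis (2015) assumes a real $\theta$ for which $\hat M(\theta)$ has real eigenvalues with minimum gap $\hat\gamma>0$. It states that

$$|\tilde Y_{ij}-Y_{i\pi(j)}|\le\Big(a_1\frac{\kappa(X)\lambda_{\max}}{\hat\gamma}+1\Big)E+o(E^2),\tag{4}$$

where $E=\max_i\|\Delta_i\|$, $\lambda_{\max}=\max_{i,j}Y_{ij}$ and $a_1=\|\theta\|\sqrt{8d^2/(d-1)}$.

Bound (3) needs no such $\theta$. The columns of $Y$ may coincide or be closer than the noise level. There is also a gain when the gap is as large as possible. Two columns of $Y$ are at most $\sqrt{2\lambda_{\max}}$ apart, so $(d-1)\hat\gamma\le\|\theta\|\sqrt{2\lambda_{\max}}$ in the limit $E\to0$. Since $\lambda_{\max}\ge1/d$, the leading term of (4) is then at least $d\,\kappa(X)E$, for a single entry. Because $\|\Delta\|\le\sqrt d\,E$, Theorem 1 gives $O(d\sqrt{\log d}\,\kappa(X)E)$ for the Frobenius norm of all $d^2$ entries together.

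For simple, well-separated joint eigenvalues and infinitesimal noise, the first-order coefficient of He et al. (2025) is smaller than the coefficient in (3). Proposition 1 below shows that a global bound must pay a factor $\sqrt d$.

For one matrix, Sun (1996) proved that the eigenvalues of a normal matrix $A$ and an arbitrary matrix $B$ can be paired with Euclidean error at most $\sqrt d\,\|A-B\|$. Related inequalities for joint eigenvalues require both families to commute (Bhatia and Bhattacharyya, 1993; Patra and Srivastava, 2017). Theorem 1 extends Sun's bound to any number of matrices and to noncommuting perturbations, at the cost of a factor $O(\sqrt{\log d})$.

Since (3) holds for every $X$ and every noise level, it also covers families that cannot be diagonalized.

**Corollary 1.** *Replace (1) by $X^{-1}M_iX=D_i+N_i$, where the $N_i$ are strictly block upper triangular with respect to a common partition into $s$ blocks. Put $e=\kappa(X)\|\Delta\|$. Then*

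$$\operatorname{err}(\hat Y,Y)\le2C_0\sqrt{d\log(2d)}\,\max\big\{e,\ \|N\|^{1-1/s}e^{1/s}\big\}.$$

*Proof.* We use the diagonal scaling argument known from the one-matrix case (Song, 2002). For $0<\eta\le1$, let $G$ equal $\eta^bI$ on the $b$th block. Then

$$\|(XG)^{-1}\hat M(XG)-D\|\le\eta\|N\|+\eta^{1-s}e.$$

Apply the first inequality of (3) with $XG$ in place of $X$, and take $\eta=\min\{1,(e/\|N\|)^{1/s}\}$. If $N=0$, take $\eta=1$. If $e=0$, let $\eta\to0$. □

Every commuting family has this form with $X$ unitary, $s=d$ and $\|N\|\le\|M\|$. The same algorithm therefore also obeys a Hölder bound that contains no condition number.

We now return to the estimator (2). Section 3 shows that (4) is false in general. The next theorem is a valid replacement. It has no remainder and controls a whole row at once.

**Theorem 2.** *In the mixture setting, let $\theta\in\mathbf R^d$ be such that $\hat M(\theta)$ has real eigenvalues with minimum gap $\hat\gamma>0$. For every real Schur basis $\hat U$ there is a permutation $\pi$ such that, for all $i$,*

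$$\Big(\sum_j|\tilde Y_{ij}-Y_{i\pi(j)}|^2\Big)^{1/2}\le\Big(\sqrt{8d}\,\|\theta\|\frac{\kappa(X)^2\lambda_{\max}}{\hat\gamma}+1\Big)E.\tag{5}$$

*Proof.* The proof is in Appendix B. □

## 3 EXAMPLES

We test the sharpness of the bounds on three explicit families. The first two give lower bounds for all estimators, including randomized ones.

**Proposition 1.**

*(a) Fix $d\ge2$ and $m\ge1$. Suppose that an estimator whose only input is $\hat M$ satisfies $\operatorname{err}(\hat Y,Y)\le\Gamma(\kappa(X))\|\Delta\|$ for all complex $X,Y,\Delta$, with $\Gamma$ finite-valued. Then $\Gamma(\kappa)\ge\sqrt d\,\kappa$ for every $\kappa\ge1$.*

*(b) Let $d=m=2$ and $\kappa\ge2$. There is $\varepsilon>0$ such that every estimator, even one that knows $\kappa$ and $\varepsilon$, has error at least $\kappa\varepsilon/5$ on some instance of the mixture setting with $\kappa(X)\le\kappa$ and $\|\Delta\|\le\varepsilon$.*

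*Proof.* (a) We rescale the usual cyclic shift example. Put

$$S_\eta=\sum_{j<d}e_{j+1}e_j^T+\eta^de_1e_d^T,\qquad G=\operatorname{diag}(1,\dots,1,\kappa).$$

Take $M_1=GS_1G^{-1}$ and $\hat M_1=GS_\eta G^{-1}$ with $0<\eta<1$, and let all other matrices be zero. Since $S_1$ is unitary, (1) holds with $\kappa(X)=\kappa$ and eigenvalues of modulus one. Also $\|\Delta\|\le1/\kappa$.

The matrix $\hat M_1$ has $d$ distinct eigenvalues of modulus $\eta$. Thus $\hat M$ is itself a noiseless instance, and the estimator must return its joint eigenvalues almost surely. Hence $\sqrt d\,(1-\eta)\le\Gamma(\kappa)/\kappa$. Let $\eta\to0$.

(b) Take uniform weights and

$$X=Y=Z=\frac12\begin{pmatrix}1+x&1-x\\1-x&1+x\end{pmatrix},\qquad x\in\{1/\kappa,\ 2/\kappa\}.$$

Then $\kappa(X)=1/x\le\kappa$. In the orthonormal basis $(1,\pm1)^T/\sqrt2$,

$$M_1=\frac12\begin{pmatrix}1&1\\x^2&1\end{pmatrix},\qquad M_2=I-M_1.$$

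The two families are at distance $\varepsilon=3/(\sqrt2\,\kappa^2)$, while the two matrices $Y$ are at distance $1/\kappa$. If either family is observed, the error for one of the two models is at least $1/(2\kappa)\ge\kappa\varepsilon/5$. □

The third example shows that the exponent of $\kappa(X)$ in Theorem 2 cannot be lowered.

**Proposition 2.** *In the mixture setting with $d=4$, there are fixed $Y$, $\theta$ and $c>0$, and matrices $X$ with arbitrarily large $\kappa(X)$, with the following property. For each such $X$ and all sufficiently small $E>0$, some perturbation of size $E$ gives $\hat M(\theta)$ real eigenvalues with $\hat\gamma\ge1/4$ and*

$$\max_j\min_k|\tilde Y_{1j}-Y_{1k}|\ge c\,\kappa(X)^2E,$$

*when the Schur form lists the eigenvalues in increasing order. In particular, (4) fails.*

*Proof.* For $0<\tau\le1/8$, let $R$ have the columns

$$r_1=e_1,\quad r_2=e_1+\tau e_2,\quad r_3=e_1+\tfrac14(e_2+e_3),\quad r_4=r_3+\tau e_4.$$

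Let $Q$ be an orthogonal matrix with entries $\pm\frac12$ and first column $\frac12\mathbf 1$. Then $X=\frac12QR$ is positive and column-stochastic. The columns of $R^{-1}$ are

$$e_1,\qquad (e_2-e_1)/\tau,\qquad 4(e_3-e_1)-(e_2-e_1)/\tau,\qquad (e_4-e_3)/\tau,$$

so $\kappa(X)$ is of order $1/\tau$.

Take $Y=Z=\frac12I+\frac18\mathbf 1\mathbf 1^T$, uniform weights and $\theta=(1,2,3,4)^T$. The eigenvalues of $M(\theta)$ are $\mu_a=a/2+5/4$. Put $\Delta_2=-\Delta_1=E\,Qe_4e_1^TQ^T$ and $\Delta_3=\Delta_4=0$. For small $E$, the slices $\hat M_iP_{xz}$ are positive and sum to $P_{xz}$. They therefore form a probability tensor whose observable matrices are the $\hat M_i$. The eigenvalues of $\hat M(\theta)$ remain real, and $\hat\gamma\to1/2$.

Work in the basis $Q$, so that $M_i=RD_iR^{-1}$. Then

$$F:=R^{-1}\Delta(\theta)R=(E/\tau)(e_4-e_3)\mathbf 1^T.$$

Split $R=[R',R'']$ and $D_1=\operatorname{diag}(D',D'')$ after the second column. The matrix $D(\theta)+F$ is block lower triangular. Solving for its first two eigenvectors shows that the first two Schur vectors span the range of $W=R'+R''L$, where

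$$L_{ab}=-\frac{F_{ab}}{\mu_a-\mu_b}+O(E^2),\qquad a\in\{3,4\},\ b\in\{1,2\}.$$

Remainders are taken with $\tau$ fixed. In particular, $L_{31}+L_{41}=E/(3\tau)+O(E^2)$.

Let $W^+$ be the pseudoinverse. We have $\tilde Y_{11}+\tilde Y_{12}=\operatorname{tr}(W^+\hat M_1W)$ and

$$M_1W=WD'+R''(D''L-LD').$$

The first column of $D''L-LD'$ is $-\frac12(L_{31},L_{41})^T$, and the second is zero. Moreover $W^+=(R')^++O(E)$, $(R')^+\Delta_1=0$, and

$$(R')^+r_3=(R')^+r_4=\Big(1-\frac1{4\tau},\ \frac1{4\tau}\Big)^T.$$

It follows that

$$(\tilde Y_{11}-Y_{11})+(\tilde Y_{12}-Y_{12})=\frac{1-4\tau}{24\tau^2}\,E+O(E^2).$$

For small $E$, one of the two errors exceeds $E/(100\tau^2)$. Since $\tilde Y\to Y$, no other entry in the first row of $Y$ is closer to that estimate. □

The faulty step in Colombo and Vlassis (2015) is in their equations (45)–(49). The distance to one particular singular matrix is taken there as the smallest singular value of an operator, but it is only an upper bound for that value. Our example concerns the worst case and does not conflict with their experiments.

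## 4 CONCLUSIONS

One Schur decomposition of a complex Gaussian combination recovers the joint eigenvalues with error $O(\sqrt{d\log d}\,\kappa(X)\|\Delta\|)$, whatever the eigengaps and the noise level. The linear dependence on $\kappa(X)$ is optimal already for mixtures, while the diagonal estimator (2) has a quadratic worst case. Over complex families, the dependence on $d$ is optimal up to $O(\sqrt{\log d})$ among estimators that see only the data. We have not determined whether the logarithm is needed, and we do not claim that $\sqrt d$ is necessary for stochastic $Y$. The constant $C_0$ produced by our proof is large and has not been optimized.

## Appendix A - Proof of Theorem 1

The columns of $\hat Y$ are the gradients of the eigenvalues of $\hat M(\theta)$ (Lemma 1). On average, an eigenvalue that is close to $\theta^Ty_k$ has a gradient close to $y_k$ (Lemma 2). A deterministic argument turns this local information into one permutation (Lemma 3). Throughout, $C$ denotes absolute constants that may change from line to line.

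**Lemma 1.** *Let $B_1,\dots,B_m\in\mathbf C^{d\times d}$. Outside a proper algebraic subset of $\mathbf C^m$, the eigenvalues $f_1,\dots,f_d$ of $B(\theta)$, repeated with multiplicity, are locally holomorphic. If $\Pi$ is the spectral projector of $f_j$, then $\partial f_j/\partial\theta_i=\operatorname{tr}(\Pi B_i)/\operatorname{tr}\Pi$.*

*Proof.* Factor the polynomial $\det(zI-B(\theta))$, which is monic in $z$, into irreducible factors. Remove the zero set of the discriminant of the product of the distinct factors. On the remaining set, the distinct eigenvalues have locally constant multiplicities, and they and their projectors are holomorphic.

Differentiate $f_j\operatorname{tr}\Pi=\operatorname{tr}(\Pi B(\theta))$ with respect to $\theta_i$. From $\Pi^2=\Pi$ we get $\Pi'=\Pi\Pi'(I-\Pi)+(I-\Pi)\Pi'\Pi$. Since $B(\theta)$ commutes with $\Pi$, the term $\operatorname{tr}(\Pi'B(\theta))$ vanishes. □

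Write $\partial f=(\partial f/\partial\theta_i)_{i=1}^m$. Thus $\hat y_j=\partial\lambda_j$ almost surely. The next lemma is a Gaussian version of the classical principle that the degree of an algebraic variety controls its area (see Lelong and Gruman, 1986).

**Lemma 2.** *Let $f_j$ be as in Lemma 1 and let $\theta$ be standard complex Gaussian. Let $\psi:[0,\infty)\to[0,\infty)$ be nonincreasing with bounded support. Let $r(\theta)^2=\theta^*Q\theta$, with $Q\ne0$ positive semidefinite. Then*

$$\mathbb E\sum_j\psi\big(|f_j|^2/r^2\big)\|\partial f_j\|^2\le13\,d\;\mathbb E[r^2]\int_0^\infty\psi.\tag{6}$$

*Proof.* We first show that

$$\mathbb E\sum_j\psi(|f_j|^2)\|\partial f_j\|^2\le d\int_0^\infty\psi.\tag{7}$$

By approximation from above, we may assume for this that $\psi$ is smooth and compactly supported. With $dA$ denoting area measure, set

$$\Phi(w)=\frac1\pi\int_{\mathbf C}\log|w-z|^2\,\psi(|z|^2)\,dA(z).$$

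This function is smooth and radial, say $\Phi(w)=\Psi(|w|^2)$, and $\partial_w\bar\partial_w\Phi=\psi(|w|^2)$. Hence $s\Psi'(s)=\int_0^s\psi$. Define

$$U(\theta)=\sum_j\Phi(f_j(\theta))=\frac1\pi\int\log|\det(zI-B(\theta))|^2\,\psi(|z|^2)\,dA(z).$$

The first expression shows that $U$ is continuous and grows at most logarithmically. The second shows that $U$ is subharmonic on $\mathbf C^m$.

Let $\mathcal L=\sum_i\partial_{\theta_i}\bar\partial_{\theta_i}$. Then $\mathcal LU$ is a nonnegative measure. Outside the exceptional set of Lemma 1, its density is $\sum_j\psi(|f_j|^2)\|\partial f_j\|^2$. Applying $\mathcal L$ to the Gaussian density multiplies that density by $\|\theta\|^2-m$. Integration by parts, with cutoffs that are removed using the growth bound on $U$, therefore bounds the left side of (7) by

$$\mathbb E\big[(\|\theta\|^2-m)U(\theta)\big]=\frac{d}{da}\Big|_{a=1}\mathbb E\,U(\sqrt a\,\theta)=\mathbb E\sum_j|f_j|^2\Psi'(|f_j|^2)\le d\int_0^\infty\psi.$$

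The first equality differentiates the density of $\sqrt a\,\theta$. The second uses the fact that the eigenvalues of $B(\sqrt a\,\theta)$ are $\sqrt a\,f_j$. This proves (7).

To prove (6), rescale $Q$ and the argument of $\psi$ so that $\mathbb E[r^2]=\operatorname{tr}Q=1$. Substitute $\theta=(I-Q/2)^{-1/2}\theta'$. The real Jacobian is $\det(I-Q/2)^{-1}\le2$, and gradients in $\theta'$ are at least as long as gradients in $\theta$. Applying (7) to the reparametrized family gives

$$\mathbb E\Big[e^{r^2/2}\sum_j\psi(|f_j|^2/n)\|\partial f_j\|^2\Big]\le2dn\int_0^\infty\psi,\qquad n=1,2,\dots$$

By monotonicity, the term $n=\lceil r^2\rceil$ alone shows that

$$\psi(s/r^2)\le e^{r^2/2}\sum_{n\ge1}e^{-(n-1)/2}\psi(s/n).$$

Summing over $n$ proves (6), because $2\sum_{n\ge1}ne^{-(n-1)/2}=2(1-e^{-1/2})^{-2}<13$. □

The last lemma localizes Sun's inequality. Its proof uses perturbation determinants (Gohberg and Krein, 1969), the Hardy–Littlewood maximal inequality (Stein, 1970), and dual potentials from optimal transport (Villani, 2003).

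**Lemma 3.** *There are absolute constants $K$ and $C$ with the following property. Let $D=\operatorname{diag}(\mu_1,\dots,\mu_d)$, let $F$ have zero diagonal, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $D+F$. Choose $c_k>0$ with $c_k^2\ge\|Fe_k\|^2+\|e_k^TF\|^2$, and put*

$$\omega_k(z)=\psi\Big(\frac{|z-\mu_k|^2}{Kc_k^2}\Big),\qquad\psi(s)=\min\{1,1/s\}\,\mathbf 1\{s\le8d\}.$$

*Then, for arbitrary vectors $g_1,\dots,g_d,y_1,\dots,y_d\in\mathbf C^m$,*

$$\min_\pi\sum_j\|g_j-y_{\pi(j)}\|^2\le C\sum_{j,k}\Big[\omega_k(\lambda_j)\|g_j-y_k\|^2+\omega_k(\mu_j)\|y_j-y_k\|^2\Big].\tag{8}$$

*Proof.* We take $K$ large enough for the finitely many numerical requirements below. Introduce $2d$ *nodes* $\alpha$, each with a position $z_\alpha$, a label $x_\alpha$ and a sign $s_\alpha$. They are $(\lambda_j,g_j,+1)$ and $(\mu_j,y_j,-1)$ for $j=1,\dots,d$. Put

$$R(z)=(zI-D)^{-1},\qquad u(z)=\log|\det(I-FR(z))|=\sum_\alpha s_\alpha\log|z-z_\alpha|.$$

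If $\operatorname{tr}G=0$ and $\|G\|_2\le\frac12$, the series $\log\det(I-G)=-\sum_{n\ge2}\operatorname{tr}(G^n)/n$ satisfies

$$|\log\det(I-G)|\le\|G\|^2,\tag{9}$$

since $|\operatorname{tr}(G^n)|\le\|G\|^2\|G\|_2^{n-2}$.

*Step 1: a local length scale.* For $z\in\mathbf C$, let $t(z)$ be the least $t\ge0$ such that $\sum_kKc_k^2/(|z-\mu_k|+t)^2\le1$. Let $\rho(z)=\min_k|z-\mu_k|$. Both functions are 1-Lipschitz by the triangle inequality, $t$ is bounded, and they never vanish together. Where $t(z)>0$, the numbers

$$p_k(z)=\frac{Kc_k^2}{(|z-\mu_k|+t(z))^2}$$

sum to one.

If $\rho(z)\ge t(z)/40$, then

$$\|FR(z)\|^2\le\sum_k\frac{c_k^2}{|z-\mu_k|^2}\le\frac{41^2}K\le\frac14.$$

On a neighborhood of the closed set $\{\rho\ge t/40\}$, the series therefore defines a holomorphic logarithm $u+\mathrm i\,\tilde u$ of $\det(I-FR)$. By (9), $|\tilde u|\le1$ on that set. In particular, every node satisfies $\rho(z_\alpha)<t_\alpha/40$, where $t_\alpha:=t(z_\alpha)>0$.

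*Step 2: a gradient bound.* Let $z$ satisfy $\rho(z)\le t(z)/20$ and not be the position of a node. Write $t=t(z)$, and let $\mathcal B$ be the open disc with center $z$ and radius $t/5$. We claim that

$$|\nabla u(z)|+\frac1t\le C\sum_{z_\alpha\in\mathcal B}\frac1{|z-z_\alpha|}.\tag{10}$$

Let $n\ge1$ be the number of nodes in $\mathcal B$. For $\zeta\in\mathcal B$ define

$$\ell(\zeta)=\sum_{z_\alpha\in\mathcal B}\log\frac t{|\zeta-z_\alpha|},\qquad v(\zeta)=u(\zeta)+\sum_{z_\alpha\in\mathcal B}s_\alpha\log\frac t{|\zeta-z_\alpha|}.$$

Then $v$ is harmonic in $\mathcal B$ and $|u-v|\le\ell$. The mean of $\ell$ over any disc in $\mathcal B$ of radius at least $t/40$ is at most $Cn$.

Call $k$ *near* if $\mu_k\in\mathcal B$, and *far* otherwise. For far $k$ and $|\zeta-z|\le t/10$, we have $|z-\mu_k|+t\le12|\zeta-\mu_k|$. For such $\zeta$, the identity $\sum_kp_k(z)=1$ gives

$$\sum_{\rm near}c_k^2\le\frac{2t^2}K,\qquad\sum_{\rm far}\frac{c_k^2}{|\zeta-\mu_k|^2}\le\frac{144}K.\tag{11}$$

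We first bound $v$ from above. As $F$ has zero diagonal, Hadamard's inequality and (11) give

$$u(\zeta)\le\frac12\sum_k\log\Big(1+\frac{c_k^2}{|\zeta-\mu_k|^2}\Big)\le n+\ell(\zeta),\qquad|\zeta-z|\le t/10.$$

Thus $v\le n+2\ell$ there. The mean value property on discs of radius $t/20$ yields

$$v(\zeta)\le C_1n,\qquad|\zeta-z|\le t/20,\tag{12}$$

with $C_1$ absolute.

Next we bound $v$ from below at one point. Consider the condition

$$\sum_{k:\,|\zeta-\mu_k|\le r}c_k^2\le\frac{r^2}{576}\qquad\text{for all }r>0.\tag{13}$$

Let $|\zeta-z|\le t/40$. By (11), far indices contribute at most $144r^2/K\le r^2/1152$. Apply the weak $(1,1)$ maximal inequality to the measure $\sum_{\rm near}c_k^2\delta_{\mu_k}$. It shows that near indices also contribute at most $r^2/1152$ for all $r$, unless $\zeta$ lies in a set of area $Ct^2/K$, with $C$ independent of $K$. For large $K$, condition (13) thus holds on at least half of the disc $|\zeta-z|\le t/40$. By the bound on the mean of $\ell$, one such point has $\ell(\zeta)\le Cn$. Fix this point.

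Put $r_k=|\zeta-\mu_k|$ and $G=R(\zeta)^{1/2}FR(\zeta)^{1/2}$, with any diagonal square root. Then $\operatorname{tr}G=0$ and $u(\zeta)=\log|\det(I-G)|$. Group the indices into classes $2^a\le r_k<2^{a+1}$, $a\in\mathbf Z$. Since $c_k$ bounds both row $k$ and column $k$, (13) bounds the norm of the $(a,b)$ block of $F$ by $2^{\min(a,b)}/12$. The corresponding block of $G$ has norm at most $2^{-|a-b|/2}/12$. By the Schur test,

$$\|G\|_2\le\frac1{12}\sum_{a\in\mathbf Z}2^{-|a|/2}<\frac12.$$

In particular, each near row or column of $G$ has squared norm at most $\frac14$. For the other entries, use $2/(r_kr_l)\le r_k^{-2}+r_l^{-2}$. This gives

$$\|G\|^2\le\frac n2+\frac12\sum_{\rm far}\frac{c_k^2}{r_k^2}\le n.$$

By (9), $u(\zeta)\ge-n$, and so $v(\zeta)\ge-Cn$.

By (12), $C_1n-v$ is a nonnegative harmonic function on the disc of radius $t/20$ about $z$. Harnack's inequality gives $C_1n-v(z)\le3(C_1n-v(\zeta))\le Cn$. The gradient estimate for nonnegative harmonic functions then gives $|\nabla v(z)|\le Cn/t$. Both $n/t$ and $|\nabla(u-v)(z)|$ are at most the sum in (10), which proves the claim.

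*Step 3: a flow supported near the nodes.* Define a locally Lipschitz function $\chi$ as follows: $\chi=0$ where $\rho\le t/40$, $\chi=1$ where $\rho\ge t/20$, and $\chi=40\rho/t-1$ in between. In the transition region $|\nabla\chi|\le42/t$ almost everywhere. By Step 1, $\chi\tilde u$ extends by zero to a locally Lipschitz function on the plane.

With $\nabla^\perp=(\partial_2,-\partial_1)$, set

$$J=\nabla u-\nabla^\perp(\chi\tilde u)=(1-\chi)\nabla u-\tilde u\,\nabla^\perp\chi.$$

The second form follows from the Cauchy–Riemann equations. The first form shows that $\operatorname{div}J=2\pi\sum_\alpha s_\alpha\delta_{z_\alpha}$ as a distribution. The second shows that $J$ vanishes outside $\{\rho\le t/20\}$, a compact subset of $\{t>0\}$.

Let $\mathcal B_\alpha$ be the disc with center $z_\alpha$ and radius $t_\alpha/4$. If $|z-z_\alpha|<t(z)/5$, then $t_\alpha\ge4t(z)/5$, so $z\in\mathcal B_\alpha$. Hence (10) gives

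$$|J(z)|\le C\sum_\alpha\frac{\mathbf 1\{z\in\mathcal B_\alpha\}}{|z-z_\alpha|}\qquad\text{almost everywhere.}$$

Let $H$ be any real locally Lipschitz function on $\{t>0\}$. Testing $\operatorname{div}J$ against $H$, after a cutoff and mollification, gives

$$\Big|\sum_\alpha s_\alpha H(z_\alpha)\Big|\le\frac1{2\pi}\int|J|\,|\nabla H|\,dA\le C\sum_\alpha t_\alpha\operatorname*{ess\,sup}_{\mathcal B_\alpha}|\nabla H|.\tag{14}$$

*Step 4: from positions to labels.* Define

$$w_{\alpha k}=p_k(z_\alpha)\,\mathbf 1\{p_k(z_\alpha)\ge1/(8d)\}.$$

Then $\sum_kw_{\alpha k}\le1$ and $w_{\alpha k}\le\omega_k(z_\alpha)$. We claim that every function $\varphi:\mathbf C^m\to\mathbf R$ satisfies

$$\Big|\sum_\alpha s_\alpha\varphi(x_\alpha)\Big|\le C\sum_\alpha\xi_\alpha,\qquad\xi_\alpha:=\sum_kw_{\alpha k}|\varphi(y_k)-\varphi(x_\alpha)|.\tag{15}$$

On $\{t>0\}$, put $q_k=\max\{p_k-\frac1{2d},0\}$. Then $\sum_kq_k\ge\frac12$, and we may define

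$$H=\frac{\sum_kq_k\,\varphi(y_k)}{\sum_kq_k}.$$

On $\mathcal B_\alpha$, the quantity $|z-\mu_k|+t(z)$ is at least half its value at $z_\alpha$. Therefore $p_k\le4p_k(z_\alpha)$ and $|\nabla p_k|\le4p_k/t\le Cp_k(z_\alpha)/t_\alpha$ on this disc. If $p_k(z_\alpha)<1/(8d)$, then $q_k$ vanishes on the whole disc. In all cases,

$$q_k\le4w_{\alpha k},\qquad|\nabla q_k|\le Cw_{\alpha k}/t_\alpha\qquad\text{on }\mathcal B_\alpha.$$

Now write $H-\varphi(x_\alpha)=\sum_kq_k(\varphi(y_k)-\varphi(x_\alpha))/\sum_kq_k$. These bounds and the quotient rule give $|H(z_\alpha)-\varphi(x_\alpha)|\le8\xi_\alpha$ and $|\nabla H|\le C\xi_\alpha/t_\alpha$ on $\mathcal B_\alpha$. So (15) follows from (14).

*Step 5: duality.* Relabel the pairs $(\lambda_j,g_j)$ so that the identity attains the minimum in (8). Put $\delta_j=\|g_j-y_j\|$ and $W^2=\sum_j\delta_j^2$, and write $\delta_\alpha=\delta_j$ for both nodes of index $j$. Linear programming duality for the assignment problem gives real numbers $a_j,b_k$ with

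$$a_j+b_k\le\|g_j-y_k\|^2,\qquad a_j+b_j=\delta_j^2.$$

Choose

$$\varphi(x)=\min_k\big(2\|x-y_k\|^2-b_k\big).$$

Then $\varphi(g_j)\ge a_j$ and $\varphi(y_j)\le-b_j$, so $\sum_\alpha s_\alpha\varphi(x_\alpha)\ge W^2$.

Suppose that $k$ attains the minimum at $x$. For any $j$ we have $b_k-b_j\le\|g_j-y_k\|^2$, and hence

$$2\|x-y_k\|^2\le2\|x-y_j\|^2+\|g_j-y_k\|^2.$$

Taking square roots and using the triangle inequality gives

$$(\sqrt2-1)\|x-y_k\|\le\sqrt2\,\|x-y_j\|+\|x-g_j\|.$$

Thus $\|x-y_k\|\le6(\delta_\alpha+\|x-x_\alpha\|)$ for every node $\alpha$. The gradient of the minimizing quadratic has norm $4\|x-y_k\|$. Integrating along a segment from $x_\alpha$, we obtain

$$|\varphi(x)-\varphi(x_\alpha)|\le24\,(\delta_\alpha+\|x-x_\alpha\|)\,\|x-x_\alpha\|\qquad\text{for all }x.$$

Let $S=\sum_{\alpha,k}w_{\alpha k}\|x_\alpha-y_k\|^2$. Since $\sum_{\alpha,k}w_{\alpha k}\delta_\alpha^2\le2W^2$, inequality (15) and Cauchy–Schwarz give $W^2\le C(W\sqrt S+S)$. Therefore $W^2\le CS$. As $w_{\alpha k}\le\omega_k(z_\alpha)$, this proves (8). □

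*Proof of Theorem 1.* The output of Algorithm 1 is unchanged by a simultaneous similarity of the $\hat M_i$. We may therefore assume that $\hat M_i=D_i+F_i$, with $F_i=X^{-1}\Delta_iX$. Put $\varepsilon=\|F\|\le\kappa(X)\|\Delta\|$.

Moving the diagonals of the $F_i$ into the $D_i$ changes $Y$ by at most $\varepsilon$ and does not increase $\|F\|$. By the triangle inequality, it suffices to treat the case where every $F_i$ has zero diagonal and $\|F\|\le\varepsilon$.

Fix $\eta>0$. For almost every $\theta$, apply Lemma 3 to $D(\theta)+F(\theta)$ with

$$\mu_k=\theta^Ty_k,\qquad g_j=\hat y_j=\partial\lambda_j,\qquad c_k^2=\|F(\theta)e_k\|^2+\|e_k^TF(\theta)\|^2+\eta\|\theta\|^2.$$

Each $c_k^2$ is a positive definite Hermitian form in $\theta$, and $\sum_k\mathbb E\,c_k^2\le2\varepsilon^2+\eta dm$.

Fix $k$. The numbers $\lambda_j-\mu_k$ are the eigenvalues of $\sum_i\theta_i(\hat M_i-Y_{ik}I)$, and their gradients are $\hat y_j-y_k$. The numbers $\mu_j-\mu_k$ are the eigenvalues of $\sum_i\theta_i(D_i-Y_{ik}I)$, and their gradients are $y_j-y_k$. Apply Lemma 2 to both families, with $r^2=Kc_k^2$ and the function $\psi$ of Lemma 3, whose integral is $1+\log(8d)$. Taking expectations in (8) gives

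$$\mathbb E\operatorname{dist}(\hat Y,Y)^2\le26\,CK\,d\,\big(1+\log(8d)\big)\big(2\varepsilon^2+\eta dm\big).$$

Letting $\eta\to0$ proves (3). □

## Appendix B - Proof of Theorem 2

Put $F_i=X^{-1}\Delta_iX$ and $T=\hat U^T\hat M(\theta)\hat U$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be the diagonal part of $T$. Take a QR factorization $X^{-1}\hat U=VR$, so that $\kappa(R)=\kappa(X)$. Then

$$V^T\big(D(\theta)+F(\theta)\big)V=RTR^{-1}$$

is upper triangular with diagonal $\Lambda$.

We use an observation of Kahan (1975). The symmetric matrix $V^TD(\theta)V-\Lambda$ agrees with $-V^TF(\theta)V$ on and below the diagonal. Hence

$$\|D(\theta)V-V\Lambda\|\le\beta:=\sqrt2\,\|F(\theta)\|\le\sqrt{2d}\,\|\theta\|\,\kappa(X)E.$$

The eigenvalues of two symmetric matrices can be paired with Euclidean error at most the Frobenius distance between the matrices (Hoffman and Wielandt, 1953). We may therefore relabel the components, which permutes the rows of $V$, so that $\|D(\theta)-\Lambda\|\le\beta$. It follows that $\|\Lambda V-V\Lambda\|\le2\beta$.

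For all $j,k$ we have $|Y_{ik}-Y_{ij}|\le(\lambda_{\max}/\hat\gamma)\,|\lambda_k-\lambda_j|$. Comparing the two commutators entry by entry gives

$$\|V^TD_iV-D_i\|=\|D_iV-VD_i\|\le2\beta\lambda_{\max}/\hat\gamma.$$

Finally, $\hat U=XVR$ implies

$$\hat U^T\hat M_i\hat U=R^{-1}D_iR+R^{-1}(V^TD_iV-D_i)R+\hat U^T\Delta_i\hat U.$$

The first term has diagonal $D_i$, because $R$ is triangular. The other two terms have norms at most $2\beta\kappa(X)\lambda_{\max}/\hat\gamma$ and $E$. Taking diagonals proves (5). □
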